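# Minimization of M♮-convex Functions with a Nearly Optimal Number of Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an M♮-convex function in $n$ variables, whose effective domain has diameter $L$, can be minimized by a randomized algorithm with $\tilde O(n^2+n\log L)$ function evaluations. This is optimal up to a factor polylogarithmic in $n+\log L$. The best published bounds are of order $n^3\log L$. The algorithm only compares function values, and it applies also to semi-strictly quasi M-convex functions on M-convex sets. It rests on a splitting property, which extends the minimizer cut property from single coordinates to sets.

## 1 Introduction

This paper determines, up to logarithmic factors, how many evaluations are needed to minimize an M♮-convex function. This is a basic problem of discrete convex analysis [10]. It includes convex resource allocation over polymatroids and the computation of demand for strong-substitutes valuations.

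Let $N=\{1,\dots,n\}$. We write $\chi_S$ for the characteristic vector of $S\subseteq N$, $\chi_i=\chi_{\{i\}}$, and $x(S)=\sum_{i\in S}x(i)$. The sets of positive and negative coordinates of $x$ are $\mathrm{supp}^+(x)$ and $\mathrm{supp}^-(x)$.

A function $f:\mathbb Z^n\to\mathbb R\cup\{+\infty\}$ is *M-convex* if, for all $x,y\in\mathrm{dom}\,f$ and $i\in\mathrm{supp}^+(x-y)$, there is $j\in\mathrm{supp}^-(x-y)$ such that
$$x'=x-\chi_i+\chi_j,\qquad y'=y+\chi_i-\chi_j$$
satisfy $f(x')+f(y')\le f(x)+f(y)$. The condition **(SSQM)** of semi-strict quasi M-convexity [12] asks only that
$$f(x')<f(x),\quad\text{or}\quad f(y')<f(y),\quad\text{or}\quad f(x')=f(x)\text{ and }f(y')=f(y).$$

Define $\tilde f(x,x_0)=f(x)$ if $x_0=-x(N)$, and $\tilde f(x,x_0)=+\infty$ otherwise. Then $f$ is *M♮-convex* if $\tilde f$ is M-convex. A set is M- or M♮-convex if its indicator function is.

Murota and Shioura [13] distinguish two quasi versions of M♮-convexity.

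- **(SSQM♮-EXC-PRJ)** says that $\tilde f$ satisfies (SSQM).
- **(SSQM♮)** is obtained from (SSQM) by also allowing $j=0$, where $\chi_0=0$. It is strictly weaker.

Let $L\ge2$ bound the $\ell_\infty$-diameter of $\mathrm{dom}\,f$. The first polynomial algorithm for M-convex functions, due to Shioura [15], takes $O(n^4\log^2L)$ time. It is extended in [13] to (SSQM♮) on M♮-convex domains. The scaling algorithms of Shioura [16] and Tamura [17], which follow [8], have bounds of order $n^3\log L$. See [14] for a recent account and for bounds that depend on the function values.

Throughout, $\tilde O$ hides a fixed power of $\log(n+\log L)$.

**Theorem 1.1.** *Suppose that an evaluation oracle for $f$, a vector in $\mathrm{dom}\,f$, and the bound $L$ are given.*

*(i) Let $f$ be M♮-convex or, more generally, let $f$ satisfy (SSQM♮-EXC-PRJ) and have an M♮-convex effective domain. A randomized algorithm finds a minimizer of $f$ with an expected number of $\tilde O(n^2+n\log L)$ evaluations. Its output is always correct.*

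*(ii) Every randomized algorithm that minimizes M♮-convex functions with probability at least $2/3$ needs $\Omega(n^2+n\log L)$ evaluations.*

Thus the quadratic cost, which is the cost of one test of local optimality, is essentially paid only once. After that, each bit of each coordinate of the minimizer costs polylogarithmically many evaluations. No description of the domain is assumed, and evaluations that return $+\infty$ are counted. We count only evaluations and allow real arithmetic between them.

The minimizer cut property [15] bounds one coordinate of a minimizer. We show that a set $S$ with no improving exchange leaving it splits the problem into two independent problems, which together bound every coordinate. The error of this splitting is exactly a linear function of the unknown minimizer. Multiplicative updates make that error small on average, so we can split at a random moment and recurse.

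Splitting along tight sets is the basis of the decomposition algorithm of Fujishige and Groenevelt for separable objectives [2, 4]. Our update rule is the hyperbolic form of exponentiated gradient [3, 5]. We find facets of the domain by random perturbation, an idea used for general convex sets in [7], and analyze this by the isolation argument of [9].

Section 2 states the properties and algorithms, and Section 3 contains the proofs. Section 4 gives a computational separation between the two quasi versions.

## 2 Properties and Algorithms for Minimization

### 2.1 Setting

Passing to $\tilde f$ adds one variable and multiplies the diameter by at most $n$. For Theorem 1.1 (i) we may therefore assume that $f$ satisfies (SSQM), that $B=\mathrm{dom}\,f$ is M-convex, and that $n\ge2$. Put
$$M=\max\{n,\lceil\log_2L\rceil,M_0\},$$
where $M_0$ is a sufficiently large absolute constant. The exponents of $M$ below are not optimized.

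We use the following standard facts [2, 10]. The function $\rho(T)=\max_{x\in B}x(T)$ is submodular, and $B$ is the set of integer vectors in
$$P=\{x\in\mathbb R^n\mid x(N)=\rho(N),\ x(T)\le\rho(T)\ (T\subseteq N)\}.$$
For $x\in P$, the *slack* $s_x(T)=\rho(T)-x(T)$ is nonnegative and submodular. Sets of slack zero are *tight*. They are closed under union and intersection.

For $x\in B$ and $i\ne j$, the largest $\lambda$ with $x+\lambda(\chi_j-\chi_i)\in B$ is
$$\mathrm{cap}_x(i,j)=\min\{s_x(T)\mid j\in T,\ i\notin T\}.$$
If $T_{ij}$ attains this minimum, then $T=\bigcup_{j\in T}\bigcap_{i\notin T}T_{ij}$. Hence
$$s_x(T)\le\sum_{i\notin T,\ j\in T}\mathrm{cap}_x(i,j).\tag{2.1}$$

The *slice* $B[x,A]$ consists of the vectors of $B$ that agree with $x$ outside $A$. It is an M-convex set in the coordinates $A$, and $f$ satisfies (SSQM) on it. In the slice, the slack of $T\subseteq A$ at $x$ is $\min\{s_x(T')\mid T'\cap A=T\}$.

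We call $x\in P$ *$m$-deep* if $s_x(T)\ge m$ whenever $\emptyset\ne T\ne N$. A *rounding* of a real vector with integer sum is an integer vector with the same sum at $\ell_\infty$-distance less than one.

We break ties lexicographically, as in [11]. For $x,y\in B$, write $x\prec y$ if $f(x)<f(y)$, or if $f(x)=f(y)$ and $x$ is lexicographically smaller. This notation includes the assertion that both vectors lie in $B$. One of $\pm(\chi_j-\chi_i)$ is lexicographically negative, so (SSQM) gives:

> **(EX)** For $x,y\in B$ and $i\in\mathrm{supp}^+(x-y)$, there is $j\in\mathrm{supp}^-(x-y)$ with $x-\chi_i+\chi_j\prec x$ or $y+\chi_i-\chi_j\prec y$.

Let $x^*$ be the $\prec$-least vector of $B$. Let $\mathrm{opt}(x,A)\in\mathbb Z^A$ be the restriction to $A$ of the $\prec$-least vector of $B[x,A]$.

### 2.2 Splitting Property

A move $i\to j$ is *improving* at $x$ if $x-\chi_i+\chi_j\prec x$. A set $S\subseteq A$ is *closed at $x$ in $A$* if no move from $S$ to $A\setminus S$ is improving. When $\{i\}$ is closed in $N$, the minimizer cut property [12, 15] gives $x(i)\le x^*(i)$. For general sets we have the following.

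**Theorem 2.1.** *Let $S$ be closed at $x$ in $A$, and let $v=\mathrm{opt}(x,A)$. Then*
$$\mathrm{opt}(x,S)\le v|_S,\qquad \mathrm{opt}(x,A\setminus S)\ge v|_{A\setminus S}.$$
*Consequently, in each inequality the two sides are at $\ell_1$-distance exactly $v(S)-x(S)$.*

The next two lemmas allow us to perturb $x$ and to find closed sets.

**Lemma 2.2.** *For $x,y\in B$ and $A\subseteq N$, we have $\|\mathrm{opt}(x,A)-\mathrm{opt}(y,A)\|_1\le2\|x-y\|_1$.*

**Lemma 2.3.** *The improving moves at $x$ form an acyclic digraph. Moreover, suppose that $x-\chi_k+\chi_i\in B$ for some $k$ and all $i\in A$. If $A$ is sorted in increasing $\prec$-order of these vectors, then every initial segment is closed at $x$ in $A$.*

Proofs are given in Section 3.1.

**Example 2.4.** Theorem 2.1 can fail for $\tilde f$ if $f$ satisfies only (SSQM♮). The function of [13, Example 4.2] takes the values $1,0,2,3$ at $(1,0),(2,0),(0,1),(1,1)$, and $+\infty$ elsewhere. At $(0,1)$ the added coordinate forms a closed set. Its value is $-1$ there and $-2$ at the minimizer.

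### 2.3 Halving the Distance to the Minimizer

Suppose that we know $z\in\mathbb Z^n$, not necessarily in $B$, with $\|z-x^*\|_1\le R$. We fix a family of vectors of $B$, called *admissible*, which will depend on the application.

A *cut procedure with error $\xi$ and cost $q$* receives a set $A$ with $|A|\ge2$, an admissible $x$, and a vector $w\in\mathbb R^A$ with $w(A)=x(A)$ and $\|w-x^*|_A\|_\infty\le3R$. It returns a set $\emptyset\ne S\subsetneq A$ and a vector $y$. Let $U$ be a smaller one of $S$ and $A\setminus S$. We require the following with probability at least $1-M^{-2}$. The call uses at most $q|U|$ evaluations, $y$ is admissible, and some $x'\in B[x,A]$ satisfies
$$S\text{ is closed at }x'\text{ in }A,\qquad w(S)\le x'(S)+|U|+\xi,\qquad\|y-x'\|_1\le\xi.\tag{2.2}$$
The vector $x'$ need not be computed.

The following algorithm keeps a partition of $N$ into blocks, with an admissible vector $x_A$ for each block $A$. Its parameters are
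$$a=R/n,\qquad\Theta=\operatorname{arsinh}(2n),\qquad\eta=(\log M)^{-3},\qquad p=\eta^2.$$

**Algorithm** RandomSplitting

**Step 0:** Start with the single block $N$, an admissible $x_N$, and $\theta=0\in\mathbb R^n$.

**Step 1:** If all blocks are singletons, output $(x_{\{i\}}(i))_{i\in N}$. Otherwise choose a block $A$ with $|A|\ge2$.

**Step 2:** Add a common constant to $\theta(i)$ for $i\in A$, and truncate the results to $[-\Theta,\Theta]$. Choose the constant so that $w(i)=z(i)+a\sinh\theta(i)$ satisfies $w(A)=x_A(A)$. Abort if this is impossible.

**Step 3:** Call the cut procedure with $A,x_A,w$ to obtain $S,y,U$.

**Step 4:** With probability $p$, *split*: replace $A$ by $S$ and $A\setminus S$, set $x_S=x_{A\setminus S}=y$, and reset $\theta$ to zero on $U$. Otherwise *update*: add $\eta\chi_U$ to $\theta$ if $U=S$, and subtract it if $U=A\setminus S$. Go to Step 1.

**Theorem 2.5.** *Suppose that an admissible vector and a cut procedure are available, and that $R\ge(1+\xi)n\log^2M$. Repeated runs of RandomSplitting, with $\tilde O(qn)$ evaluations in total, yield $z'\in\mathbb Z^n$ such that $\|z'-x^*\|_1\le R/2$ with probability at least $1-M^{-4}$.*

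The proof is in Section 3.2.

### 2.4 Number of Evaluations

We use two cut procedures. The first has cost $\tilde O(n)$ and works on every M-convex domain.

**Theorem 2.6.** *Given $x\in B$ with $\|x-x^*\|_1\le M^{529}$, we can find $x^*$ with $\tilde O(n^2)$ evaluations, with probability at least $1-M^{-3}$.*

The second has cost $O(\log M)$, but needs a deep vector.

**Theorem 2.7.** *Let $H=M^{15}$ and $D\ge H^{35}$. Given a $(D/H)$-deep vector $c\in B$ with $\|c-x^*\|_1\le D$, we can find $y\in B$ with $\|y-x^*\|_1\le D/H$ using $\tilde O(n)$ evaluations, with probability at least $1-M^{-3}$.*

The proofs of Theorems 2.5 and 2.7 use only $M\ge\max\{n,M_0\}$, so both apply to slices with the same $M$. By maintaining deep vectors in suitable slices while the scale decreases, we obtain the following.

**Theorem 2.8.** *With $\tilde O(n^2+n\log L)$ evaluations we can find $x\in B$ with $\|x-x^*\|_1\le M^{529}$, with probability at least $1-M^{-1}$.*

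These three theorems are proved in Sections 3.3–3.5. We first derive the main result from them.

*Proof of Theorem 1.1.* (i) Apply Theorem 2.8 and then Theorem 2.6, aborting if the stated number of evaluations is exceeded. By (EX), a vector of $B$ equals $x^*$ exactly when it has no improving move. We check this with $O(n^2)$ evaluations and restart on failure. The expected number of attempts is bounded.

(ii) Take the initial vector $0$. For $b\in[0,L]^n\cap\mathbb Z^n$, let $f(x)=-x(N)$ on the box $[0,b]$. This function is M♮-convex with unique minimizer $b$, and each query has only two possible answers. For uniformly random $b$, an algorithm with $k$ evaluations succeeds with probability at most $2^k/(L+1)^n$.

Next, for $i\ne j$, let $f(0)=0$, $f(\chi_j-\chi_i)=-1$, and $f=+\infty$ elsewhere. This is again M♮-convex. For a uniformly random pair, the success probability is at most $(k+1)/(n(n-1))$. The two bounds together give the claim. ∎

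## 3 Proofs

### 3.1 Splitting Property

The two new vectors in (EX) lie in every box containing $x$ and $y$. We use this repeatedly.

*Proof of Theorem 2.1.* Let $y$ be the least vector of $B[x,S]$. We claim that no move from $S$ to $A$ is improving at $y$. This is clear for moves within $S$.

Suppose that $y'=y-\chi_i+\chi_j\prec y$ with $i\in S$ and $j\in A\setminus S$. Apply (EX) to $y'$, $x$, and $j$. Since $\mathrm{supp}^-(y'-x)\subseteq S$, there is $k\in S$ with
$$y'-\chi_j+\chi_k\prec y'\qquad\text{or}\qquad x-\chi_k+\chi_j\prec x.$$
The first alternative gives a vector of $B[x,S]$ preceding $y$. The second contradicts closedness. This proves the claim.

If $y(i)>v(i)$ for some $i\in S$, apply (EX) to $y$, the least vector of $B[x,A]$, and $i$. This gives an improving move at $y$ from $i$ to $A$, contrary to the claim. Thus $y|_S\le v|_S$.

The reflection $x\mapsto-x$ preserves (EX) and interchanges the roles of $S$ and $A\setminus S$, which gives the second inequality. The last assertion follows from $y(S)=x(S)$ and $v(A)=x(A)$. ∎

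*Proof of Lemma 2.2.* Let $K$ be the intersection of $B$ with a box. Let $K'\ne\emptyset$ be obtained by lowering one upper bound, on coordinate $i$, from $b$ to $b-1$. Let $u$ and $u'$ be the least vectors of $K$ and $K'$.

For $k\in\mathrm{supp}^+(u-u')$, (EX) and the minimality of $u$ give $j$ with $u'+\chi_k-\chi_j\prec u'$. This vector must lie in $K\setminus K'$, so $k=i$ and $u'(i)=b-1$. Since $u(N)=u'(N)$, either $u'=u$ or $u'=u-\chi_i+\chi_j$ for some $j$. Raising a lower bound is symmetric.

Now start from the box that confines each coordinate $i\notin A$ to the interval between $x(i)$ and $y(i)$. At most $\|x-y\|_1$ unit tightenings lead to $B[x,A]$. Each changes the $A$-part of the least vector by at most one. The same holds for $B[y,A]$. ∎

*Proof of Lemma 2.3.* If $i\to j$ is improving and $x-\chi_k+\chi_i\in B$, then
$$x-\chi_k+\chi_j\prec x-\chi_k+\chi_i.\tag{3.1}$$
For $k=i$ this is the hypothesis. Otherwise apply (EX) to $x-\chi_i+\chi_j$, $x-\chi_k+\chi_i$, and $j$. The only possible partner is $i$. The first alternative, $x\prec x-\chi_i+\chi_j$, is false, and the second is (3.1).

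The statement on initial segments follows. Applying (3.1) around a directed cycle through $k$ would give $x\prec x$, so there is no cycle. ∎

### 3.2 Analysis of Random Splitting

*Proof of Theorem 2.5.* Define the current *target* $v\in\mathbb Z^n$ by $v|_A=\mathrm{opt}(x_A,A)$ for each block $A$. Initially $v=x^*$, and at termination $v$ is the output.

In an iteration put $\mu=v(S)-x'(S)$, with $x'$ as in (2.2). Theorem 2.1 gives $\mu\ge0$. Together with Lemma 2.2, it shows that a split moves $v$ by at most $2\mu+4\xi$ in the $\ell_1$-norm. Nothing else moves $v$.

Let $\Delta$ be the total movement of $v$. For the analysis, stop the run as soon as $\Delta>R/6$ or a call of the cut procedure fails. Until then $u=v-z$ satisfies $\|u\|_1\le2R=a\sinh\Theta$. As $x_A(A)=v(A)$, Step 2 is possible.

Put $\Theta'=\Theta+1$, so that $|\theta(i)|\le\Theta'$ at all times. Define
$$\psi_i=a\cosh\theta(i)-u(i)\theta(i)+\Theta'|u(i)|\ \ge\ a\cosh\theta(i),\qquad\Psi=\sum_i\psi_i.$$
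Initially $\Psi\le2\Theta'R$.

*Step 2 does not increase $\Psi$.* Let it change $\theta$ to $\theta'$ using the constant $\tau$. By convexity and $(w-v)(A)=0$, the decrease of $\Psi$ is at least
$$\sum_{i\in A}(w(i)-v(i))\,(\theta(i)+\tau-\theta'(i)).$$
The second factor vanishes unless truncation occurs. In that case $w(i)-z(i)=\pm2R$, with the sign of the second factor. Since $|u(i)|\le2R$, every term is nonnegative.

*Effect of Step 4.* Let $W=a\sum_{i\in U}\cosh\theta(i)$. For $|t|\le1$ we have $\cosh(s+t)\le\cosh s+t\sinh s+t^2\cosh s$. Hence an update changes $\Psi$ by at most
$$\eta(w-v)(S)+\eta^2W\le\eta(|U|+\xi-\mu)+\eta^2W.$$
Put $b=a|U|+\Theta'\sum_{i\in U}|u(i)|$. In a split, the reset changes $\Psi$ by at most $b-W$. The movement of $v$ then adds at most $2\Theta'(2\mu+4\xi)$.

Since $p=\eta^2$, the terms in $W$ have nonpositive expectation. Using $p\le1/2$ and $16\eta\Theta'\le1$, the conditional expected change of $\Psi$ is at most
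$$-\eta\mu/4+\eta(|U|+2\xi)+pb.\tag{3.2}$$

*Summation.* Let $h=\log_2n$. An element belongs to $U$ in at most $h$ splits, because $|U|\le|A|/2$. Also, the maxima of $|u(i)|$ before stopping sum to at most $2R$. Therefore, with sums over the iterations that reach Step 4,
$$\mathbb E\sum p|U|\le nh,\qquad\mathbb E\sum pb\le3h\Theta'R.\tag{3.3}$$
In particular, the expected number of iterations is finite. Summing (3.2) and using $\Psi\ge0$ gives
$$\frac\eta4\,\mathbb E\sum\mu\le5h\Theta'R+\frac{(1+2\xi)nh}{\eta}.$$
There are fewer than $n$ splits, so
$$\mathbb E\Delta\le2p\,\mathbb E\sum\mu+4n\xi\le40\eta h\Theta'R+20(1+\xi)nh=O(R/\log M).$$

By Markov's inequality, $\Delta>R/6$ has probability $O(1/\log M)$. By (3.3), a call fails with probability $O(M^{-2}nh/p)$. The successful calls use more than $10qnh/p$ evaluations with probability at most $1/10$, and we abort at this limit. For large $M_0$, a run therefore ends within distance $R/6$ of $x^*$ with probability at least $3/4$.

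Make $O(\log M)$ independent runs. With probability at least $1-M^{-4}$, more than half of them succeed. Choose an output that is within distance $R/3$ of the outputs of more than half of the runs. Such an output then exists, and it is within distance $R/2$ of $x^*$. ∎

### 3.3 Exact Minimization from a Nearby Vector

*Proof of Theorem 2.6.* Call $x\in B$ admissible if $\|x-x^*\|_\infty\le M^{530}$. We use radii $R\le M^{529}$.

*Pushing toward a vector.* Let $\hat w\in\mathbb Z^A$ satisfy $\hat w(A)=x(A)$. Call $i\in A$ a surplus element if $x(i)>\hat w(i)$, and a deficit element if $x(i)<\hat w(i)$. Treat each deficit element $j$ in turn. For each surplus element $i$ in turn, move as much as possible from $i$ to $j$, without leaving $B$ and without passing $\hat w$. For the vectors used below, binary search does all this with $O(|A|^2\log M)$ evaluations. Let $x'$ be the result.

We consider tight sets of the slice. Suppose that $j$ is still a deficit element after its turn. Each remaining surplus element was blocked by a tight set that contains $j$ and avoids that element. Moves into $j$ keep these sets tight. Their intersection contains no surplus element, so it stays tight in later turns as well. The union over all such $j$ is a set $T$, tight at $x'$, with
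$$x'\le\hat w\text{ on }T,\qquad x'\ge\hat w\text{ on }A\setminus T.\tag{3.4}$$
For every $y$ in the slice we then have
$$\|y|_A-\hat w\|_1\ge2(\hat w-y)(T)\ge2(\hat w-x')(T)=\|x'|_A-\hat w\|_1.$$
Thus $x'$ is a nearest vector to $\hat w$.

*The cut procedure.* Push $x$ toward a rounding $\hat w$ of $w$. The result $x'$ is admissible, since it lies coordinatewise between $x$ and $\hat w$. Evaluate all moves within $A$ at $x'$. No feasible move enters $T$ from $A\setminus T$. By Lemma 2.3, we can order $A$, with $A\setminus T$ first, so that all improving moves point to earlier elements.

Let $S$ consist of the first $\lfloor|A|/2\rfloor$ elements. Then $S$ is closed. Either $S\subseteq A\setminus T$ or $A\setminus S\subseteq T$, so (3.4) gives $\hat w(S)\le x'(S)$. Hence $w(S)\le x'(S)+|U|$. With $y=x'$, this is a cut procedure with error $0$ and cost $O(n\log M)$.

Apply Theorem 2.5 $O(\log M)$ times, until $R<n\log^2M$. Since $\xi=0$, splits preserve $\sum_Ax_A(A)$, so the final $z$ has sum $\rho(N)$. Pushing toward $z$ gives $x\in B$ with $d=\|x-x^*\|_1\le2n\log^2M$.

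*Finishing.* We use the greedy step of [8, 15] in a cyclic order. Start with $y=x$ and all elements unmarked. In one pass, do the following for each $i$ that is unmarked when its turn comes. Replace $y$ by the least vector $y-\chi_i+\chi_j$ over $j\in N$, allowing $j=i$, and mark $j$.

The new vector satisfies $y(j)\le x^*(j)$, because otherwise (EX) applied to $y,x^*,j$ would give a better choice of $j$. Hence $y\le x^*$ on the marked elements, and $y=x^*$ when all elements are marked.

Only marked elements can have $y(j)>x(j)$, so
$$\sum_i(x(i)-y(i))^+=\sum_j(y(j)-x(j))^+\le d/2.$$
After pass $k$, each unmarked $i$ has $y(i)=x(i)-k$. There are thus at most $d/(2k)$ of them. The number of steps is $O(n+d\log(d+2))$, and each takes $n$ evaluations. ∎

### 3.4 Cuts from a Deep Vector

*Proof of Theorem 2.7.* Put
$$\xi=D/H^4,\qquad m=D/H^7,\qquad\beta=D/H^{24}.$$
Call $x\in B$ admissible if it is $m$-deep and $\|x-c\|_\infty\le5D$. The vector $c$ is admissible. For radii $R\le D$, we construct a cut procedure with error $\xi$ and cost $O(\log M)$.

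Let $A,x,w$ be its input. Then $\|w-c|_A\|_\infty\le4D$. For $\emptyset\ne T\subsetneq A$, let $\sigma(T)\ge m$ be the slack of $T$ at $x$ in the slice $B[x,A]$.

*Isolating one constraint.* Fix $r\in A$. Choose $\zeta(i)\in[0,m]$ uniformly and independently for $i\in A\setminus\{r\}$, and define $\zeta(r)$ by $\zeta(A)=0$. Put $d=w+\zeta-x|_A$, extended by zero outside $A$. Then $\|\zeta\|_1\le\xi$ and $\|d\|_1\le HD/2$.

Sets with $\sigma(T)>HD$ have slack at least $HD/2$ along the whole segment $[x,x+d]$. Let $\mathcal T$ consist of the other nonempty proper subsets of $A$, together with $\emptyset$. Define
$$\gamma_T=d(T)/\sigma(T)\quad(T\ne\emptyset),\qquad\gamma_\emptyset=1.$$
We claim that, with probability at least $1-M^{-2}$, the largest of these numbers exceeds all the others by at least $H^{-9}$.

Fix $i\ne r$ and the other random choices. Divide $\mathcal T$ into three classes according to $\chi_T(i)-\chi_T(r)\in\{1,0,-1\}$. As functions of $\zeta(i)$, the class maxima are respectively increasing, constant, and decreasing. The nonzero slopes have absolute value at least $1/(HD)$. So two given maxima are within $H^{-9}$ of each other with probability at most $2H^{-9}HD/m=2/H$.

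Any two distinct proper subsets of $A$ fall into different classes for some $i$. A union bound gives failure probability at most $6n/H\le M^{-2}$, proving the claim.

Assume that this gap holds. Let $T^*$ attain the maximum $\gamma^*\in[1,H^8]$, and put $\tau^*=1/\gamma^*$ and $y^*=x+\tau^*d$. At $y^*$, every other nonempty $T\in\mathcal T$ has slack
$$\sigma(T)(1-\gamma_T/\gamma^*)\ge mH^{-17}=\beta.$$
Thus all nonempty proper subsets of $A$ other than $T^*$ have slack at least $\beta$ throughout $[x,y^*]$. If $T^*\ne\emptyset$, then $x+d$ violates the constraint $T^*$ by at least $mH^{-9}\ge\beta$. Since $\beta>n$, one evaluation at a rounding of $x+d$ tells us whether $T^*=\emptyset$.

*Case 1: $T^*=\emptyset$.* Let $x'=y_1$ be this rounding. All unit moves within $A$ are feasible at $x'$. Lemma 2.3 gives a closed set $S$ of size $\lfloor|A|/2\rfloor$ with $|A|$ evaluations, and $w(S)\le x'(S)+|U|+\xi$.

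*Case 2: $T^*\ne\emptyset$.* The slack of $T^*$ at $x+\tau d$ is $(\tau^*-\tau)d(T^*)$, where $m\le d(T^*)\le HD$. For $\tau\in[0,1]$, evaluating a rounding of $x+\tau d$ therefore decides whether $\tau<\tau^*$, unless $|\tau-\tau^*|\le n/m$. We have $n/m\le H^{-27}/2$. Hence $O(\log M)$ bisection steps find $\tau\ge0$ with
$$H^{-27}\le\tau^*-\tau\le3H^{-27}.$$
At $y_1=x+\tau d$, the slack of $T^*$ lies between $n$ and $3\beta/H^2$.

For $k\in A$ and $J\subseteq A\setminus\{k\}$, put $e=(\beta/H)(\chi_J-|J|\chi_k)$. If all of $J$ lies on the same side of $T^*$ as $k$, then $e(T^*)=0$. Otherwise $|e(T^*)|\ge\beta/H$. Roundings of $y_1\pm e$ satisfy every constraint other than $T^*$. They therefore both lie in $B$ exactly when $J$ lies on the side of $k$.

With this test, binary search lists the side opposite to $k$ at $O(\log n)$ evaluations per element. First find one element $k'$ opposite to $k$. Then run the listings for $k$ and $k'$ alternately until one of them ends. This determines $\{T^*,A\setminus T^*\}$ with $O(|U|\log n)$ evaluations. The sign for which the test with $J=\{k'\}$ is infeasible shows which side is $T^*$.

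Put $S=A\setminus T^*$. Since $y^*(T^*)=x(T^*)+\sigma(T^*)$ is an integer, $y^*$ has a rounding $x'$ that preserves this sum. Then $x'\in B[x,A]$ and $T^*$ is tight at $x'$ in the slice, so $S$ is closed. As $d(S)<0$, we have $(w+\zeta)(S)\le y^*(S)=x'(S)$. Hence $w(S)\le x'(S)+\xi$.

*Restoring depth.* In both cases $y_1\in P$ and $\|y_1-c\|_\infty\le5D$. Return $S$ and a rounding $y$ of
$$(1-H^{-5})y_1+H^{-5}c.$$
This combination is $(D/H^6)$-deep and within $\ell_\infty$-distance $5D-1$ of $c$, so $y$ is admissible. Also
$$\|y-x'\|_1\le5nD/H^5+3\beta/H^2+2n\le\xi.$$
This establishes (2.2). We always mix with the original vector $c$, so the depth does not deteriorate during the recursion.

*Conclusion.* Start with $z=c$ and $R=D$. Apply Theorem 2.5 $O(\log M)$ times, until $\|z-x^*\|_1\le D/H^3$. Its hypothesis holds because $D/H^3=H\xi$ and $\xi\ge1$. Adjust one coordinate so that $z(N)=\rho(N)$, which at most doubles the error.

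Output a rounding of $z+(c-z)/(2H)$. It is within distance $2D/H^3+n$ of $x^*+(c-x^*)/(2H)$. The latter vector is $D/(2H^2)$-deep and within distance $D/(2H)$ of $x^*$. So the output lies in $B$ and is within distance $D/H$ of $x^*$. ∎

### 3.5 Scaling on an Unknown Domain

*Proof of Theorem 2.8.* Let $x_0\in B$ be the given vector. If $L<M^{525}$, we return $x_0$.

*Measuring the domain once.* Let $\kappa_{ij}$ be the largest of $0,1,2,4,\dots$ not exceeding $\mathrm{cap}_{x_0}(i,j)$. Binary search on the exponent finds all these numbers with $O(n^2\log M)$ evaluations. For $\emptyset\ne T\ne N$, let $\kappa(T)$ be the maximum of $\kappa_{ij}$ over the ordered pairs with exactly one element in $T$. Define
$$c_0=x_0+\sum_{i\ne j}\lfloor\kappa_{ij}/n^2\rfloor(\chi_j-\chi_i).$$
This integer vector is the average of $n^2$ vectors of $B$: there are $n$ copies of $x_0$, and the vectors $x_0+n^2\lfloor\kappa_{ij}/n^2\rfloor(\chi_j-\chi_i)$. If $(i,j)$ enters $T$, then $s_{x_0}(T)\ge\kappa_{ij}$. If it leaves $T$, its own vector has slack at least $n^2\lfloor\kappa_{ij}/n^2\rfloor$. Hence
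$$s_{c_0}(T)\ge\lfloor\kappa(T)/n^2\rfloor.\tag{3.5}$$

The *$t$-components* are the connected components of the undirected graph that joins $i$ and $j$ when $\max\{\kappa_{ij},\kappa_{ji}\}\ge t$. A nonempty proper subset $T$ is a union of $t$-components exactly when $\kappa(T)<t$.

We claim that every $t$-component $C$ and every $y\in B$ satisfy
$$\|\mathrm{opt}(y,C)-x^*|_C\|_1\le5n^2t.\tag{3.6}$$
By (2.1), the range of $x(C)$ over $B$ has length $s_{x_0}(C)+s_{x_0}(N\setminus C)\le n^2t$. Again by (2.1), a set of positive slack can be entered by a feasible unit move. So at most $n^2t$ unit moves lead from $y$ to a vector $x'$ at which $N\setminus C$ is tight. There $C$ is closed, and Theorem 2.1 puts $\mathrm{opt}(x',C)$ within $n^2t$ of $x^*|_C$. Lemma 2.2 contributes at most $4n^2t$ more.

**Algorithm** ComponentScaling

**Step 0:** Set $c=c_0$ and $t=L$.

**Step 1:** Set $y=c$ and $D=M^5t$. For each $t$-component $C$ in turn, do (a) and (b).

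 (a) Replace $y$ by a rounding of $(1-M^{-7})y+M^{-7}c$ that preserves the sum on every $t$-component.

 (b) If $|C|\ge2$, apply Theorem 2.7 to $B[y,C]$ with $y$ as the deep vector, and replace $y$ by the result.

**Step 2:** If $t<2M^{525}$, output $y$. Otherwise set $c=(c+y)/2$ and $t=t/2$, and go to Step 1.

Assume that all calls in (b) succeed. We show that at the start of stage $k=0,1,\dots$, the real vector $c\in P$ satisfies:

1. $c(T)=c_0(T)$ if $\kappa(T)<t$;
2. $s_c(T)\ge t/(2n^2)$ if $\kappa(T)\ge t$;
3. $\|c-x^*\|_1\le6n^3(k+1)t$.

These hold initially by (3.5) and $\|c_0-x^*\|_1\le nL$. Since $k+1\le M$, the bound in condition 3 is at most $6M^4t$.

Consider one stage. The vectors $y$ and $c$ always have the same sum on each component, and this sum is an integer by condition 1. So the rounding in (a) exists. It does not change the slack of a union of components. By condition 2, every other set has slack at least
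$$M^{-7}t/(2n^2)-n\ge t/M^{10}=D/H$$
after rounding. Thus after (a) the vector $y$ lies in $B$ and is $(D/H)$-deep in $B[y,C]$.

We next check, by induction over the components, that each execution of (a) moves $y$ by at most $t/(2n)$ and that Theorem 2.7 applies in (b). Suppose this has held so far. By (3.6), the distance between $y$ and $x^*$ on the processed components is at most
$$n(5n^2t+D/H)+t/2\le6n^3t.\tag{3.7}$$
On the remaining components, $y$ is within $t/2$ of $c$. With condition 3 this gives $\|y-c\|_1\le D$. The next execution of (a) therefore moves $y$ by at most $D/M^7+n\le t/(2n)$. After it,
$$\|y|_C-\mathrm{opt}(y,C)\|_1\le t/2+6M^4t+5n^2t\le D.$$
Finally, $D\ge M^{525}=H^{35}$. This completes the induction.

At the end of the stage, $\|y-x^*\|_1\le6n^3t$ by (3.7). Step 2 therefore preserves condition 3. It preserves condition 1 because $y$ and $c$ have equal sums on the components. For condition 2, a set with $\kappa(T)\ge t$ loses at most half of its slack. A set with $t/2\le\kappa(T)<t$ still has its initial slack, which suffices by (3.5).

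The output is within $12M^{528}\le M^{529}$ of $x^*$. There are at most $\log_2L$ stages, each using $\sum_C\tilde O(|C|)=\tilde O(n)$ evaluations. Theorem 2.7 is called at most $M^2$ times, so the failure probability is at most $M^{-1}$. ∎

## 4 Concluding Remarks

### 4.1 Connection with the Weaker Quasi M♮-convexity

On a box, RandomSplitting is highly parallel. We show that this feature is lost under (SSQM♮), so the distinction made in [13] has a computational cost. A *round* is a batch of evaluations chosen before any of its answers is seen. For approximate maximization of gross-substitutes valuations in this model, see [6].

**Theorem 4.1.** *Let $\mathrm{dom}\,f=[0,L]^n\cap\mathbb Z^n$, where $L=2^\ell-1\ge n$ is sufficiently large. Consider finding, with probability at least $2/3$, an integer vector within $\ell_1$-distance $n\sqrt L$ of a minimizer.*

*(i) Under (SSQM♮-EXC-PRJ), $\tilde O(\log L)$ rounds of $\tilde O(n)$ evaluations suffice.*

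*(ii) Under (SSQM♮), an algorithm with $q$ evaluations per round needs $\Omega\big(n\log L/\log(qn\log L)\big)$ rounds.*

*Proof.* (i) The domain of $\tilde f$ is a known box intersected with a hyperplane, so the pushing of Section 3.3 needs no evaluations. After pushing, order $A$ as follows: first the coordinates at their lower bounds, then the interior coordinates sorted by Lemma 2.3, then the coordinates at their upper bounds. Every initial segment is closed.

Either all surplus elements are at lower bounds, and we put them first, or all deficit elements are at upper bounds, and we put them last. In both cases the first half $S$ satisfies $\hat w(S)\le x'(S)$. This gives a one-round cut procedure with error $0$ and cost $O(1)$.

Process all blocks and all independent runs simultaneously. Each element takes part in $O(\log n)$ splits, so a run ends in $O(p^{-1}\log M)$ rounds with probability at least $1-M^{-5}$. Now apply Theorem 2.5 $O(\log L)$ times.

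(ii) The construction is layered, like the one for submodular functions in [1]. List the $n\ell$ bits of a vector by decreasing significance, taking bits of equal significance in the order of their coordinates. Fix $b$ in the box. For $x\ne b$, let $s(x)$ be the first position at which $x$ and $b$ differ, and put $s(b)=n\ell+1$. Let $k_s$ be the coordinate to which position $s$ belongs. Put $\varepsilon_s=1$ if $b$ has bit $0$ there, and $\varepsilon_s=-1$ otherwise. Define $f(b)=0$ and
$$f(x)=3(n+1)L\,(n\ell+1-s)+\varepsilon_s\big(x(N)+x(k_s)\big),\qquad s=s(x).$$
A larger $s(x)$ gives a smaller value, so $b$ is the unique minimizer.

To verify (SSQM♮), take $x\ne y$ and $i\in\mathrm{supp}^+(x-y)$. Let $s=\min\{s(x),s(y)\}$ and $k=k_s$. The set $\{u\mid s(u)\ge s\}$ is a box, so it contains all exchanged vectors.

Suppose that $\varepsilon_s=1$. If $s(x)=s$, then $f(x-\chi_i)<f(x)$, and $j=0$ works. Otherwise $s(y)=s<s(x)$, so $y(k)>x(k)$ and $f(y+\chi_i-\chi_k)<f(y)$. Then $j=k$ works. The case $\varepsilon_s=-1$ is symmetric.

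All answers of a round are determined by a query with the largest $s(\cdot)$ together with that value. A deterministic algorithm with $r$ rounds therefore has at most $(q(n\ell+1))^r$ possible outputs. Each output is within distance $n\sqrt L$ of at most $(4e\sqrt L)^n$ integer vectors. Choosing $b$ uniformly among the $(L+1)^n$ possibilities gives the bound, also for randomized algorithms. ∎

### 4.2 Remaining Questions

Theorem 4.1 (ii) concerns rounds. It leaves open whether the evaluation bound of Theorem 1.1 holds under (SSQM♮) on M♮-convex domains. We also do not know whether a deterministic algorithm can attain that bound for M♮-convex functions.
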